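# Efficient ensemble estimation with a shared infinite-dimensional nuisance parameter

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a semiparametric likelihood is a product of components, the ensemble estimator of Shin et al. (2020) averages efficient component estimators of the regression parameter with inverse-covariance weights. Their main theorem asserts full efficiency whenever the component scores are uncorrelated. We show that this can fail when the components share the nuisance parameter, and we find the missing information exactly. We recover it by letting each component also report functionals of the nuisance parameter. Under the same uncorrelatedness conditions, the augmented estimator attains the full semiparametric bound, provided that the functionals are efficiently estimated within components, form a complete list and grow in number slowly enough. Oracle variable selection follows.

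We then treat the Cox model with prospective doubly-censored data, assuming bounded covariates and smoothness and positivity conditions. The efficiency of the original estimator can be arbitrarily close to zero. Adding $m$ cosine coefficients of the baseline cumulative hazard, with $m\to\infty$ and $m=o(n^{1/3})$, gives efficient estimators of the regression parameter and of the cumulative hazard at fixed times. With one more derivative, the worst-case excess variance over a class of follow-up designs is $O(m^{-3})$. Under a nondegeneracy condition, no asymptotically linear $m$-dimensional summary of the enrolment data achieves a smaller order.

*Some key words*: Current status data; Kolmogorov width; Likelihood factorization; Oracle property; Semiparametric efficiency; Summary statistic.

## 1. INTRODUCTION

Whether separate fits can be merged without losing information is a basic question in meta-analysis and in likelihood computation. Cox (2001) merged the fits from the factors of a parametric likelihood by generalized least squares. For independent studies with freely varying nuisance parameters, inverse-covariance weighting is as efficient as a pooled analysis, whereas a common nuisance parameter can cause a loss (Lin & Zeng, 2010; Slud et al., 2018). When all parameters are finite-dimensional, the loss is avoided by combining estimates of everything that the studies identify (Liu et al., 2015).

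Shin et al. (2020) considered factorizable likelihoods whose components share a regression parameter and an infinite-dimensional nuisance parameter. Their Proposition 1 states that efficient information is additive over uncorrelated components, and their Theorem 1 concludes that inverse-covariance weighting is efficient. We show that both statements need a further condition, namely that the components have a common least favourable direction, at least approximately. The finite-dimensional remedy does not apply directly, because a component estimator of the nuisance parameter may converge slowly and have a non-Gaussian limit.

Our main theorem gives an efficient ensemble without this further condition. Each component reports, once, estimates of some smooth functionals. Certain sums of these functionals are known to be zero, and we use the estimated sums as control variates. With a fixed number of functionals and two independent samples, the formula is that of Hu et al. (2022), who proved efficiency when the samples are linked only by those functionals. Infinite-dimensional links have been treated using individual-level data by Li & Luedtke (2023) and Xu et al. (2026). Li & Li (2025) did so for survival probabilities, using independent right-censored and current status samples. We reach the individual-level bound from summaries alone. Letting the number of restrictions grow is an idea from the theory of moment conditions (Chamberlain, 1987; Donald et al., 2003), and the geometry is related to that of Chen & Santos (2018).

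Our application is the one that motivated Shin et al. (2020): a cohort whose likelihood is the product of a current status factor and a left-truncated right-censored factor. Efficient estimation by maximizing the full likelihood is known (Kim et al., 2010; Su & Wang, 2016), but it is the computation that an ensemble is meant to avoid. We construct explicit summaries and verify all assumptions of the main theorem. Shin et al. (2020) asked whether combining components can also estimate the nuisance parameter optimally, and we show that it can at any finite set of times. We also determine how long a summary must be. Particular choices of summary have been compared in other models, for example by Huang et al. (2026). Here, under the conditions of Theorem 5, we obtain matching upper and lower bounds over all asymptotically linear summaries of a given dimension.

Section 2 gives the general theory and Section 3 treats the Cox model. All proofs are in the Supplementary Material that follows the Discussion.

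## 2. AUGMENTED ENSEMBLE FRAMEWORK

### 2.1. *General Methodology*

We observe $n$ independent draws from $P=P_{\theta_0,\Lambda_0}$, with empirical measure $\mathbb P_n$. The log likelihood is $\sum_{k=1}^K l^k(\theta,\Lambda)$, where $\theta\in\mathbb R^p$, and $K$ and $p$ are fixed. A direction is a pair $v=(a,g)$, with $a\in\mathbb R^p$ and $g$ in a vector space of nuisance directions. To each $v$ corresponds a path, with regression parameter $\theta_0+ta$, that is differentiable in quadratic mean with score
$$
Av=\sum_k A_kv,\qquad A_kv=a^{T}\dot l^k+B_kg .
$$
The $B_k$ are linear, and all scores have mean zero and finite variance. Put $\dot l=\sum_k\dot l^k$ and $B=\sum_kB_k$.

Let $\mathcal T_k,\mathcal T,\mathcal P_k,\mathcal P$ be the closed ranges of $A_k,A,B_k,B$ in $L_2(P)$. Write $\Pi(\cdot\mid\cdot)$ for orthogonal projection, applied coordinatewise. The component and full efficient scores are $\tilde l^k=\dot l^k-\Pi(\dot l^k\mid\mathcal P_k)$ and $\tilde l=\dot l-\Pi(\dot l\mid\mathcal P)$, with covariance matrices $I_k$ and $I$. An estimator is efficient if it is regular and asymptotically linear with influence function in $\mathcal T$ (van der Vaart, 1998, §25.3).

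A real functional of $(\theta,\Lambda)$ is *estimable in component $k$* if its derivative along every path equals $E(\zeta^kA_kv)$ for some $\zeta^k\in\mathcal T_k$. We call $\zeta^k$ its component gradient. A *contrast* is a tuple $(\psi^1,\ldots,\psi^K)$ such that $\psi^k$ is estimable in component $k$ and $\sum_k\psi^k$ is identically zero. Its gradient is $\zeta=\sum_k\zeta^k$. For example, if a functional $\psi$ is estimable in the first two components, then $(\psi,-\psi,0,\ldots,0)$ is a contrast.

Fix a list of contrasts with linearly independent gradients $\zeta_1,\zeta_2,\ldots$. The target is a vector $\chi=\sum_k\chi^k$ of fixed dimension, where $\chi^k$ is estimable in component $k$ with component gradient $\xi^k$. Put $\xi=\sum_k\xi^k$. The target may be $\theta$ or may involve $\Lambda$, and it need not be estimable in any single component.

Component $k$ reports estimates $(\hat\chi^k,\hat\psi_1^k,\ldots,\hat\psi_J^k)$ and an estimate of their asymptotic covariance matrix. We add the $K$ matrices and partition the sum into diagonal blocks $\hat W$ and $\hat V_J$ and upper right block $\hat\Xi_J$. With $\hat\psi_{(J)}=(\sum_k\hat\psi^k_j)_{j\le J}$, the *augmented ensemble estimator* is
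$$
\hat\chi=\sum_k\hat\chi^k-\hat\Xi_J\hat V_J^{-1}\hat\psi_{(J)}. \tag{1}
$$
When the only contrasts are differences between component estimators $\hat\theta^k$ of $\theta$, this is the estimator $\hat\theta_F=(\sum_k\hat I_k)^{-1}\sum_k\hat I_k\hat\theta^k$ of Shin et al. (2020).

For variable selection, let $\hat\theta$ be (1) with $\chi=\theta$, and put $\hat I=(\hat W-\hat\Xi_J\hat V_J^{-1}\hat\Xi_J^T)^{-1}$. Like Shin et al. (2020), we use the least squares approximation of Wang & Leng (2007) with the penalty of Zou (2006). Let $\mathcal A$ be the support of the minimizer of
$$
(\theta-\hat\theta)^T\hat I(\theta-\hat\theta)+\lambda_n\sum_{j=1}^p|\theta_j|/|\hat\theta_j|. \tag{2}
$$
The final estimator $\check\theta$ minimizes the quadratic term over vectors supported on $\mathcal A$. No component is refitted.

### 2.2. *Uncorrelatedness and Completeness Conditions*

*Condition* 1. The spaces $\mathcal T_1,\ldots,\mathcal T_K$ are pairwise orthogonal.

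This restates Conditions 1–3 of Shin et al. (2020). It holds for independent samples and for factorizations into marginal and conditional likelihoods. It gives $\mathcal P\subset\bigoplus_k\mathcal P_k$, but not equality, because a full nuisance score uses the same direction $g$ in every component. Let $\mathcal U$ be the orthogonal complement of $\mathcal P$ in $\bigoplus_k\mathcal P_k$.

**PROPOSITION 1.** *Under Condition 1, $\tilde l=\sum_k\tilde l^k+\Pi(\dot l\mid\mathcal U)$, and the $K+1$ terms are orthogonal. Hence $I=\sum_kI_k+G$, where*
$$
a^TGa=\inf_g\sum_kE\{\Pi(a^T\dot l^k\mid\mathcal P_k)-B_kg\}^2 .
$$
*Suppose that each $I_k$ is nonsingular and consistently estimated, and that $\hat\theta^k$ has influence function $I_k^{-1}\tilde l^k$. Then $\hat\theta_F$ has asymptotic covariance $(\sum_kI_k)^{-1}$, and it is efficient if and only if $G=0$.*

For a simple example, take four independent normal variables with unit variance. Let the first component consist of two with means $\theta+c\Lambda$ and $\Lambda$, and the second of two with means $\theta-c\Lambda$ and $\Lambda$, where $c\ne0$ is known. All hypotheses of Theorem 1 of Shin et al. (2020) hold. However, $I_1+I_2=2/(1+c^2)$ and $I=2$.

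Let $\mathcal N$ be the orthogonal complement of $\mathcal T$ in $\bigoplus_k\mathcal T_k$. The gradient of a contrast lies in $\mathcal N$, since $E(\zeta Av)=\sum_kE(\zeta^kA_kv)=0$. Let $\mathcal N_J$ be the span of $\zeta_1,\ldots,\zeta_J$, and let $\mathcal N_\infty$ be the closure of $\bigcup_J\mathcal N_J$. We call the list *complete* if $\mathcal N_\infty=\mathcal N$. The next result gives conditions under which a complete list can be chosen without knowing $P$.

**PROPOSITION 2.** *Let the parameter set lie in a vector space $\mathcal V$, with paths $(\theta_0,\Lambda_0)+tv$ for $v\in\mathcal V$. Suppose that Condition 1 holds and $L_2(P)$ is separable throughout the model. Suppose also that, for each $k$, the seminorms $v\mapsto\|A_kv\|_{L_2(P)}$ at different $P$ are equivalent. Then one list of linear contrasts is complete at every $P$. Moreover, every linear functional that is pathwise differentiable in the full model is a sum of functionals estimable in the components.*

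### 2.3. *Theoretical Properties*

Put $\zeta_{(J)}=(\zeta_1,\ldots,\zeta_J)^T$, $V_J=\operatorname{var}(\zeta_{(J)})$ and $\Xi_J=E(\xi\zeta_{(J)}^T)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The following assumptions concern a deterministic sequence $J=J_n$.

*Assumption* 1. We have $\sum_k\hat\chi^k-\chi_0=\mathbb P_n\xi+o_p(n^{-1/2})$ and $|V_J^{-1/2}(\hat\psi_{(J)}-\mathbb P_n\zeta_{(J)})|=o_p(n^{-1/2})$.

*Assumption* 2. We have $\hat W=\operatorname{var}(\xi)+o_p(1)$ and
$$
\|V_J^{-1/2}(\hat V_J-V_J)V_J^{-1/2}\|+\|(\hat\Xi_J-\Xi_J)V_J^{-1/2}\|=o_p(J^{-1/2}).
$$

For fixed $J$, these follow from efficiency within each component and consistent covariance estimation. These are the requirements of Shin et al. (2020), applied to a longer vector. If the list is finite, we read $J_n\to\infty$ as using all of it.

**THEOREM 1 (ASYMPTOTIC EFFICIENCY).** *Suppose that Condition 1 holds.*

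(i) *Under Assumptions 1–2,*
$$
\hat\chi-\chi_0=\mathbb P_n\{\xi-\Pi(\xi\mid\mathcal N_J)\}+o_p(n^{-1/2}).
$$

(ii) *If in addition $J_n\to\infty$, then $\hat\chi$ is regular and asymptotically linear, and $\hat W-\hat\Xi_J\hat V_J^{-1}\hat\Xi_J^T$ estimates its asymptotic covariance consistently. It is efficient if and only if $\Pi(\xi\mid\mathcal N_\infty)=\Pi(\xi\mid\mathcal N)$. In particular, a complete list gives efficiency for every target, and for $\chi=\theta$ it gives $n^{1/2}(\hat\theta-\theta_0)\to N(0,I^{-1})$ in distribution.*

(iii) *If Assumptions 1–2 hold for every fixed $J$, there is a sequence $J_n^*\to\infty$ such that they hold along every $J_n\le J_n^*$.*

Theorem 1 places no restriction on $G$ and assumes no rate for an estimator of $\Lambda$ itself. The sequence in (iii) may depend on $P$. For the Cox model we give an explicit range.

**THEOREM 2 (SELECTION CONSISTENCY AND ORACLE PROPERTY).** *Let $\chi=\theta$, and let $\mathcal A_0$ be the support of $\theta_0$. Suppose that Condition 1 and Assumptions 1–2 hold, with a complete list and $J_n\to\infty$. If $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\operatorname{pr}(\mathcal A=\mathcal A_0)\to1$ and*
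$$
n^{1/2}(\check\theta-\theta_0)_{\mathcal A_0}\to N\{0,(I_{\mathcal A_0\mathcal A_0})^{-1}\}
$$
*in distribution.*

The limit is the full-likelihood bound with $\mathcal A_0$ known. Averaging refitted component estimators gives the same expression with $I-G$ in place of $I$.

## 3. PROSPECTIVE DOUBLY-CENSORED DATA

### 3.1. *Likelihood Factorization and Scores*

A subject with covariate $X$ enrols at age $C\in[\sigma,\tau]$ and can be followed until age $R\in[C,\tau^*]$, where $\tau\le\tau^*<\infty$. The failure time $T$ is independent of $(C,R)$ given $X$, and has cumulative hazard $e^{X^T\beta}H(t)$, with baseline hazard $h=H'$. We observe $C$, $X$, $\delta=1(T\le C)$ and the processes
$$
Y(t)=1(C<t\le T\wedge R),\qquad N(t)=1(C<T\le t\wedge R).
$$
The factorization of Shin et al. (2020) has an enrolment component and a follow-up component,
$$
\begin{aligned}
l^1&=\delta\log[1-\exp\{-e^{X^T\beta}H(C)\}]-(1-\delta)e^{X^T\beta}H(C),\\
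l^2&=\int\{X^T\beta+\log h(t)\}\,dN(t)-\int Y(t)e^{X^T\beta}\,dH(t).
\end{aligned}
$$

*Condition* 2. The covariate is bounded, $E\{\operatorname{var}(X\mid C)\}$ is positive definite, and $\beta_0$ is interior to a known compact set $\Theta$. The hazard $h_0$ is bounded away from zero and infinity on $[\sigma,\tau^*]$. For a known constant $b_0$, we have $b_0^{-1}\le H_0\le b_0$ on $[\sigma,\tau]$.

*Condition* 3. The conditional density $f(t\mid x)$ of $C$ is Lipschitz in $t\in[\sigma,\tau]$, uniformly in $x$. The marginal density $f(t)$ is bounded away from zero there.

*Condition* 4. The probability $\operatorname{pr}(R=\tau^*\mid C,X)$ is bounded away from zero.

For $z>0$, put $\pi=1-\exp(-ze^{X^T\beta})$ and
$$
Q(\beta,z)=e^{X^T\beta}(\delta-\pi)/\pi,\qquad \kappa(\beta,z)=e^{2X^T\beta}(1-\pi)/\pi .
$$
Write $Q=Q\{\beta_0,H_0(C)\}$, $r=e^{X^T\beta_0}$ and $dM=dN-Yr\,dH_0$. The paths $(\beta_0+ta,H_0+tg)$, with $g$ Lipschitz on $[\sigma,\tau^*]$, have the usual scores (Huang, 1996; Andersen & Gill, 1982),
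$$
A_1v=Q\{a^TXH_0(C)+g(C)\},\qquad A_2v=\int(a^TX+g'/h_0)\,dM .
$$
Condition 1 holds because $E(A_2v\mid C,\delta,X)=0$. Both scores have mean zero given $(C,R,X)$, so the bound is the same whether or not the law of $(C,R,X)$ is known.

For $j=0,1,2$, define
$$
w_j(t)=E[\kappa\{\beta_0,H_0(t)\}X^{\otimes j}f(t\mid X)],\qquad s_j(t)=E\{Y(t)rX^{\otimes j}\},
$$
so that $w_j(t)=f(t)E(Q^2X^{\otimes j}\mid C=t)$. With $\mu_1=w_1/w_0$ and $\mu_2=s_1/s_0$, the component efficient scores and information matrices are
$$
\begin{aligned}
\tilde l^1&=QH_0(C)\{X-\mu_1(C)\},& I_1&=\int H_0^2(w_2-w_1^{\otimes2}/w_0)\,dt,\\
\tilde l^2&=\int(X-\mu_2)\,dM,& I_2&=\int(s_2-s_1^{\otimes2}/s_0)\,dH_0 .
\end{aligned}
$$
Integrals for the first component run over $[\sigma,\tau]$, and those for the second over $(\sigma,\tau^*]$.

### 3.2. *Application of the Augmented Ensemble*

Let $L=\tau-\sigma$, $e_0=L^{-1/2}$, and $e_j(t)=(2/L)^{1/2}\cos\{j\pi(t-\sigma)/L\}$ for $j\ge1$. Let $\mathcal E$ be the space of functions in $L_2[\sigma,\tau]$ with integral zero, and let $\mathcal E_m$ be the span of $e_1,\ldots,e_m$. For $e\in\mathcal E$, put $u_e(t)=\int_{t\wedge\tau}^\tau e(s)\,ds$. Fubini's theorem gives
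$$
\int eH\,dt=\int u_e\,dH,\qquad H(t)=L^{-1/2}\int e_0H\,ds+\int v_t\,dH, \tag{3}
$$
where $v_t(s)=1(s\le t)-(\tau-s)_+/L$.

We use $J=p+m$ contrasts: the coordinates of $(\beta,-\beta)$, and $(\int e_jH\,dt,-\int u_{e_j}dH)$ for $1\le j\le m$. The targets are $\beta$, assigned to the second component, and $H(t)$ for $t$ in a fixed finite subset of $(\sigma,\tau^*]$, split as in (3).

Put $\mathbf e=(e_0,\ldots,e_m)^T$, and let $\mathbf u$ stack $u_{e_1},\ldots,u_{e_m}$ and the required $v_t$. The two components estimate $(\beta,\int\mathbf eH\,dt)$ and $(\beta,\int\mathbf u\,dH)$. Taking inner products with $A_kv$ shows that the component gradients are
$$
\Big(\varphi^1,\ \frac{Q\,\mathbf e(C)}{w_0(C)}-\Gamma_1\varphi^1\Big),\qquad
\Big(\varphi^2,\ \int\frac{\mathbf u}{s_0}\,dM-\Gamma_2\varphi^2\Big), \tag{4}
$$
where $\varphi^k=I_k^{-1}\tilde l^k$, $\Gamma_1=\int\mathbf eH_0\mu_1^T\,dt$ and $\Gamma_2=\int\mathbf u\mu_2^T\,dH_0$. Their covariance matrices are
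$$
\Sigma_k=\begin{pmatrix}I_k^{-1}&-I_k^{-1}\Gamma_k^T\\-\Gamma_kI_k^{-1}&\Omega_k+\Gamma_kI_k^{-1}\Gamma_k^T\end{pmatrix},
\quad \Omega_1=\int\frac{\mathbf e^{\otimes2}}{w_0}\,dt,\quad \Omega_2=\int\frac{\mathbf u^{\otimes2}}{s_0}\,dH_0. \tag{5}
$$

For the enrolment component we use a one-step estimator with sample splitting, as in Schick (1986). On one half of the sample, with empirical measure $\mathbb P'$, let $(\tilde\beta,\tilde H)$ maximize the current status likelihood over $\Theta$ and the nondecreasing functions with values in $[b_0^{-1},b_0]$. Divide $[\sigma,\tau]$ into $\lceil n^{1/3}\rceil$ equal cells. Let $\mathcal C_t$ be the cell containing $t$, with length $|\mathcal C_t|$, and put
$$
\tilde w_j(t)=|\mathcal C_t|^{-1}\,\mathbb P'[1(C\in\mathcal C_t)\,\kappa\{\tilde\beta,\tilde H(t)\}X^{\otimes j}].
$$
Define $\tilde Q,\tilde\mu_1,\tilde I_1,\tilde\Gamma_1,\tilde\Omega_1$ by substitution. On the other half, with empirical measure $\mathbb P''$, compute
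$$
\begin{aligned}
\hat\beta^1&=\tilde\beta+\tilde I_1^{-1}\mathbb P''[\tilde Q\tilde H(C)\{X-\tilde\mu_1(C)\}],\\
\hat\gamma^1&=\int\mathbf e\tilde H\,dt+\mathbb P''\{\tilde Q\,\mathbf e(C)/\tilde w_0(C)\}-\tilde\Gamma_1(\hat\beta^1-\tilde\beta).
\end{aligned} \tag{6}
$$
Exchange the halves and average the results, weighting by sample size. Let $\hat\Sigma_1$ be the plug-in version of (5) from either half.

For the follow-up component, discard events up to age $\sigma_n=\sigma+n^{-2/5}$, where the risk sets are small. Let $\hat\beta^2$ be the maximum partial likelihood estimator. Put $S_j(\beta,t)=\mathbb P_n\{Y(t)e^{X^T\beta}X^{\otimes j}\}$ and $\bar N=\mathbb P_nN$. The Breslow increments are
$$
d\hat H_\beta(t)=1(t>\sigma_n)\,d\bar N(t)/S_0(\beta,t).
$$
Report $\hat\beta^2$ and $\hat\gamma^2=\int\mathbf u\,d\hat H_{\hat\beta^2}$. Obtain $\hat\Sigma_2$ from (5) by substituting $S_j(\hat\beta^2,\cdot)$ for $s_j$ and $\hat H_{\hat\beta^2}$ for $H_0$.

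Formula (1) now gives estimators $\hat\beta$ and $\hat H(t)$. It requires one linear system of order $p+m$.

### 3.3. *Theoretical Properties*

The missing information is governed by the function
$$
D(t)=H_0(t)\mu_1(t)-\int_\sigma^t\mu_2\,dH_0 .
$$
On $\mathcal E$, define
$$
\eta(e)=\frac{Qe(C)}{w_0(C)}-\int\frac{u_e}{s_0}\,dM,\qquad
\langle e,\bar e\rangle_*=E\{\eta(e)\eta(\bar e)\}=\int\frac{e\bar e}{w_0}\,dt+\int\frac{u_eu_{\bar e}}{s_0}\,dH_0 .
$$

**PROPOSITION 3.** *Under Conditions 2–4, $\mathcal U=\eta(\mathcal E)$ and $\tilde l=\tilde l^1+\tilde l^2+\eta(e^*)$. Here $e^*\in\mathcal E^p$ is the unique solution of $\langle e^*,e\rangle_*=\int eD\,dt$ for all $e\in\mathcal E$. Consequently*
$$
a^TGa=\sup_{0\neq e\in\mathcal E}\frac{(\int e\,a^TD\,dt)^2}{\|e\|_*^2}, \tag{7}
$$
*which vanishes if and only if $a^TD$ is constant on $[\sigma,\tau]$.*

**THEOREM 3 (LOSS WITHOUT AUGMENTATION).**

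(i) *Suppose that Conditions 2–4 hold and that $X$ is independent of $(C,R)$. Then $G=0$ if $\beta_0=0$, and $\beta_0^TG\beta_0>0$ otherwise.*

(ii) *Let $p=1$, and fix any $\beta_0$ and $H_0$ allowed by Condition 2. There are laws of $(C,R,X)$, each satisfying Conditions 2–4, along which $(I_1+I_2)/I\to0$.*

Under independence, the original ensemble is therefore efficient only when no covariate has an effect. Since $\beta_0$ is supported on the true model, the loss persists after variable selection. In the example for (ii), age at enrolment nearly determines the covariate and few subjects are followed.

Let $e_m^*$ be the projection of $e^*$ onto $\mathcal E_m$ in $\langle\cdot,\cdot\rangle_*$, and put $I_{(m)}=I_1+I_2+\operatorname{var}\{\eta(e_m^*)\}$.

**THEOREM 4 (EFFICIENCY IN THE COX MODEL).** *Suppose that Conditions 2–4 hold.*

(i) *If $m\to\infty$ and $m=o(n^{1/3})$, then $\hat\beta$ and the $\hat H(t)$, for $t$ in any fixed finite subset of $(\sigma,\tau^*]$, are jointly efficient in the full model. If also $n^{1/2}\lambda_n\to0$ and $n\lambda_n\to\infty$, the conclusions of Theorem 2 hold.*

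(ii) *For fixed $m\ge1$, $n^{1/2}(\hat\beta-\beta_0)\to N(0,I_{(m)}^{-1})$ in distribution. Moreover, $\|I-I_{(m)}\|=O(m^{-2})$.*

The number of coefficients may grow arbitrarily slowly, because the contrasts are exact identities and truncating the list introduces no bias. The value $H(t)$ is estimable in neither component alone. Point evaluation is unbounded in the norm of the first component, and the direction $g\equiv1$ has zero score in the second.

We now ask whether another summary could do better. Fix $\sigma_1\in(\sigma,\tau)$. Let $\mathcal D$ be the class of all follow-up designs, that is, conditional laws of $R$ given $(C,X)$, such that
$$
C\vee\sigma_1\le R\le\tau^*,\qquad \operatorname{pr}(R=\tau^*\mid C,X)\ge1/2 .
$$
No smoothness is required of these laws.

**THEOREM 5 (OPTIMAL SUMMARY SIZE).** *Fix $\beta_0$, $H_0$ and a law of $(C,X)$ satisfying Conditions 2–3. Suppose that $h_0$ and $\partial f(t\mid x)/\partial t$ are Lipschitz in $t$, the latter uniformly in $x$.*

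(i) *There is $c_1<\infty$ such that $\sup_{\mathcal D}\operatorname{tr}(I_{(m)}^{-1}-I^{-1})\le c_1m^{-3}$ for all $m\ge1$.*

(ii) *Suppose that, under the design $R\equiv\tau^*$, $D$ is not constant on $(\sigma_1,\tau)$. This holds, for example, if $X$ is independent of $C$ and $\beta_0\ne0$. Then there is $c_2>0$ with the following property. For every $m\ge1$ and every $m$-dimensional space $\mathcal W$ of square-integrable functions of $(C,\delta,X)$, some design in $\mathcal D$ has*
$$
\operatorname{tr}\{\operatorname{var}(\varphi)-I^{-1}\}\ge c_2m^{-3}
$$
*for every regular asymptotically linear estimator of $\beta$ whose influence function satisfies $E(\varphi\mid C,\delta,X)\in\mathcal W^p$.*

In (ii), $\mathcal W$ is the span of the influence functions of the enrolment summary. That summary may be tailored to the true law of $(C,\delta,X)$, and the follow-up component may contribute any term with conditional mean zero. Even then, no summary of fixed dimension is efficient throughout $\mathcal D$. The cosine summary for $\beta$ has dimension $p+m$, so it attains the best possible order.

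## 4. DISCUSSION

Uncorrelated components contribute additively to the information about $(\theta,\Lambda)$. Profiling out $\Lambda$ separately in each component discards the knowledge that it is the same in all of them, and contrasts restore that knowledge. The gain therefore relies on $\Lambda$ really being shared. If studies have unrelated baseline hazards, then $\mathcal U=\{0\}$ and the original ensemble is efficient.

Our results have several limits. The dimensions $p$ and $K$ are fixed, and the oracle property is pointwise in $\theta_0$. Efficiency for $H$ is proved at finitely many times, not as a process. Theorem 3(i) gives the sign of the loss but not its size, which may be small under independence. Theorem 5 compares asymptotic variances, and it concerns enrolment summaries chosen without knowledge of the follow-up design. We have not studied finite-sample performance or data-driven choices of $m$.

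## SUPPLEMENTARY MATERIAL

Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$ or $m$. We write $\|\cdot\|_2$ for the norm of $L_2[\sigma,\tau]$.

### S1. *Proofs for Section 2*

*Proof of Proposition* 1. Put $q=\sum_k\Pi(\dot l^k\mid\mathcal P_k)$, so that $\dot l=\sum_k\tilde l^k+q$. The coordinates of $q$ lie in $\bigoplus_k\mathcal P_k=\mathcal P\oplus\mathcal U$. By Condition 1, the $\tilde l^k$ are orthogonal to this space and to each other. Thus $\tilde l=\sum_k\tilde l^k+\Pi(q\mid\mathcal U)$, and $\Pi(q\mid\mathcal U)=\Pi(\dot l\mid\mathcal U)$.

It follows that $a^TGa=\inf_gE(a^Tq-Bg)^2$, which splits over $k$ by orthogonality. Finally, $\hat\theta_F$ has influence function $(\sum_kI_k)^{-1}\sum_k\tilde l^k$, whose covariance is $(\sum_kI_k)^{-1}$. ∎

*Proof of Proposition* 2. By the Riesz theorem, a linear functional is estimable in component $k$ exactly when it is bounded in the $k$th seminorm. The norm of its component gradient is then its dual norm. Hence the space of linear contrasts, with the topology of these dual norms, is the same at every $P$.

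At each $P$, the map from a linear contrast to its gradient is an isomorphism onto $\mathcal N$. Its inverse sends $\zeta$ to the functionals $\psi^k(v)=E(\zeta A_kv)$. Since $\mathcal N$ is separable, there is a finite or countable linearly independent family of contrasts with dense span. This family is complete at every $P$. If a linear functional has gradient $\tilde\xi$ in the full model, split it into $\chi^k(v)=E(\tilde\xi A_kv)$. ∎

*Proof of Theorem* 1. Multiplying the contrasts by $V_J^{-1/2}$ does not change (1), so take $V_J$ to be the identity. Then $\Xi_J\Xi_J^T\le\operatorname{var}(\xi)$, and Assumption 2 gives $\|\hat\Xi_J\hat V_J^{-1}-\Xi_J\|=o_p(J^{-1/2})$. Since $E|\mathbb P_n\zeta_{(J)}|^2=J/n$, Assumption 1 yields
$$
\hat\Xi_J\hat V_J^{-1}\hat\psi_{(J)}=\mathbb P_n\Xi_J\zeta_{(J)}+o_p(n^{-1/2}).
$$
As $\Xi_J\zeta_{(J)}=\Pi(\xi\mid\mathcal N_J)$, this proves (i). The same bounds show that the covariance estimator equals $\operatorname{var}\{\xi-\Pi(\xi\mid\mathcal N_J)\}+o_p(1)$.

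If $J\to\infty$, then $\Pi(\xi\mid\mathcal N_J)\to\Pi(\xi\mid\mathcal N_\infty)$ in $L_2(P)$. By Chebyshev's inequality, $\hat\chi$ has influence function $\xi-\Pi(\xi\mid\mathcal N_\infty)$. The inner product of this function with $Av$ is $\sum_kE(\xi^kA_kv)$, which is the derivative of $\chi$. Regularity follows from Le Cam's third lemma. Because $\xi=\Pi(\xi\mid\mathcal T)+\Pi(\xi\mid\mathcal N)$, the influence function lies in $\mathcal T$ exactly when $\Pi(\xi\mid\mathcal N_\infty)=\Pi(\xi\mid\mathcal N)$. This proves (ii).

For (iii), let $\epsilon_{n,J}$ be the sum of the norms of the errors in Assumptions 1–2, each divided by its stated order. Choose $n_1<n_2<\cdots$ such that $\operatorname{pr}(\max_{J\le i}\epsilon_{n,J}>1/i)<1/i$ for $n\ge n_i$. Put $J_n^*=i$ for $n_i\le n<n_{i+1}$. ∎

*Proof of Theorem* 2. The argument follows Wang & Leng (2007). Label the blocks $\mathcal A_0$ and $\mathcal A_0^c$ by 1 and 2. Let $\theta^\circ$ minimize (2) subject to $\theta_2=0$. Its first-order condition gives
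$$
\theta_1^\circ=\hat\theta_1+\hat I_{11}^{-1}\hat I_{12}\hat\theta_2+O_p(\lambda_n).
$$
Hence $\theta^\circ-\hat\theta=O_p(n^{-1/2})$. For $j\notin\mathcal A_0$, it follows that
$$
2|\{\hat I(\theta^\circ-\hat\theta)\}_j|\,|\hat\theta_j|=O_p(n^{-1})=o_p(\lambda_n).
$$
With probability tending to one, $\theta^\circ$ therefore satisfies the optimality conditions of the strictly convex problem (2) and has support $\mathcal A_0$. On this event, $\check\theta_1=\hat\theta_1+\hat I_{11}^{-1}\hat I_{12}\hat\theta_2$. Since $\hat\theta$ has influence function $I^{-1}\tilde l$, that of $\check\theta_1$ is $I_{11}^{-1}\tilde l_{\mathcal A_0}$. ∎

### S2. *Proofs of Proposition 3 and Theorem 3*

Conditions 2–4 imply that $w_0\asymp1$, that $\mu_1$ and $\mu_2$ are bounded, and that $w_j$, $\mu_1$ and $D$ are Lipschitz. Also
$$
s_j(t)=E\{1(C<t\le R)\,re^{-rH_0(t)}X^{\otimes j}\},\qquad s_0(t)\asymp t-\sigma. \tag{S1}
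$$
Both $I_k$ are positive definite. Indeed, $a^TI_1a\gtrsim E\{\operatorname{var}(a^TX\mid C)\}$, and the integrand of $a^TI_2a$ is at least a constant times $E\{1(C<t)\operatorname{var}(a^TX\mid C)\}$.

For $e\in\mathcal E$ and $t\le\tau$, we have $u_e(t)=-\int_\sigma^te$, so $u_e(t)^2\le(t-\sigma)\|e\|_2^2$. Hence $\|e\|_*\asymp\|e\|_2$.

*Proof of Proposition* 3. Taking closures of the nuisance scores gives
$$
\mathcal P_1=\{Qe(C)/w_0(C):e\in L_2[\sigma,\tau]\},\qquad
\mathcal P_2=\Big\{\int\frac{u}{s_0}\,dM:\int\frac{u^2}{s_0}\,dH_0<\infty\Big\}.
$$
The function $Qe(C)/w_0(C)-\int(u/s_0)\,dM$ is orthogonal to every $Bg$ exactly when $\int eg\,dt=\int ug'\,dt$ for every Lipschitz $g$. Taking $g=1$ gives $e\in\mathcal E$. Then $\int eg\,dt=\int u_eg'\,dt$, so the condition is equivalent to $u=u_e$ almost everywhere. Thus $\mathcal U=\eta(\mathcal E)$.

Moreover,
$$
E\{\eta(e)\dot l\}=\int eH_0\mu_1\,dt-\int u_e\mu_2\,dH_0=\int eD\,dt .
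$$
The Riesz theorem gives $e^*$ and shows that $\Pi(\dot l\mid\mathcal U)=\eta(e^*)$. The remaining claims follow from Proposition 1 and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem* 3. (i) If $\beta_0=0$, then $\mu_1=\mu_2=E(X)$ and $D$ is constant.

Let $\beta_0\ne0$. For $z>0$, let $E_1$ and $E_2$ denote expectation under the law of $X$ reweighted in proportion to $\kappa=r^2/(e^{rz}-1)$ and to $re^{-rz}$, respectively. Put $\nu_k(z)=E_k(\log r)$. By independence, with $z=H_0(t)$,
$$
\beta_0^TD(t)=z\nu_1(z)-\int_{H_0(\sigma)}^z\nu_2(y)\,dy .
$$
The right-hand side is real analytic on $(0,\infty)$, because $r$ lies in a compact subset of $(0,\infty)$.

Put $\omega=rz/(1-e^{-rz})$ and $c_z=1/E_1(1/\omega)$. Then $z\,\partial\log\kappa/\partial z=-\omega$ and $re^{-rz}=z\kappa/\omega$. Therefore
$$
z\nu_1'=-\operatorname{cov}_1(\log r,\omega),\qquad \nu_2-\nu_1=c_z\operatorname{cov}_1(\log r,1/\omega),
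$$
and so
$$
(z\nu_1)'-\nu_2=-\operatorname{cov}_1(\log r,\ \omega+c_z/\omega). \tag{S2}
$$
Since $rz\le\omega\le1+rz$, for large $z$ we have $\inf\omega^2>\sup\omega\ge c_z$, the extremes being over the range of $r$. Then $\omega+c_z/\omega$ is strictly increasing in $\omega$, and hence in $r$. As $\log r$ is nondegenerate, (S2) is negative for large $z$. By analyticity it vanishes on no interval. Thus $\beta_0^TD$ is constant on no subinterval of $[\sigma,\tau]$, and (7) applies.

(ii) Let $C$ be uniform on $[\sigma,\tau]$, and let $t_0$ be the midpoint of this interval. Let $X\in\{0,1\}$, with $\operatorname{pr}(X=1\mid C=t)=\min\{1,(t-t_0)_+/\epsilon\}$. Independently of everything else, set $R=\tau^*$ with probability $\epsilon$ and $R=C$ otherwise. Conditions 2–4 hold for each small $\epsilon>0$.

The following bounds are uniform in $\epsilon$. We have $\mu_1=0$ to the left of $t_0$ and $\mu_1=1$ to the right of $t_0+\epsilon$, while $0\le\mu_1,\mu_2\le1$ throughout. Also $w_0\asymp1$ and $s_0(t)\asymp\epsilon(t-\sigma)$. Hence $I_1+I_2=O(\epsilon)$.

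Take $e(t)=\epsilon^{-1/2}\operatorname{sign}(t-t_0)\,1(|t-t_0|<\epsilon^{1/2})$. Then $|u_e|\le1$, and $u_e$ vanishes outside the same interval. Thus $\|e\|_*^2=O(\epsilon^{-1/2})$, while $\int eD\,dt=H_0(t_0)+O(\epsilon^{1/2})$. By (7), $G\gtrsim\epsilon^{1/2}$, so $(I_1+I_2)/I=O(\epsilon^{1/2})$. ∎

### S3. *Proof of Theorem 4*

Both lemmas assume Conditions 2–4 and allow any sequence $m=m_n\ge1$.

**LEMMA S1.** *The enrolment summary has the first influence function in (4), with a remainder of Euclidean norm $O_p(m^{1/2}n^{-2/3})$. Moreover, $\|\hat\Sigma_1-\Sigma_1\|=O_p(m^{1/2}n^{-1/3})$.*

*Proof.* We first obtain the cube-root rate of the preliminary fit, as in Huang (1996). Uniformly bounded monotone functions have $L_2$ bracketing entropy $O(1/\epsilon)$. A maximum likelihood estimator over a correctly specified class with Hellinger bracketing entropy $O(1/\epsilon)$ has Hellinger error $O_p(n^{-1/3})$. For these facts see van der Vaart & Wellner (1996, Theorems 2.7.5, 3.4.1 and 3.4.4). They apply because the success probabilities are bounded away from zero and one and are Lipschitz in $\{\beta,H(C)\}$.

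Put $b=\tilde\beta-\beta_0$ and $g=\tilde H-H_0$. Treating these as fixed, the squared Hellinger distance is at least a constant times
$$
E\{X^Tb+\log\tilde H(C)-\log H_0(C)\}^2\ge b^TE\{\operatorname{var}(X\mid C)\}b .
$$
Thus $|b|=O_p(n^{-1/3})$, and the triangle inequality gives $\|g\|_2=O_p(n^{-1/3})$.

By Bernstein's inequality, with probability tending to one every cell has empirical probability of order $n^{-1/3}$. We work on this event, on which $\tilde w_0\asymp1$. Replacing $\{\tilde\beta,\tilde H(t)\}$ by $\{\beta_0,H_0(t)\}$ changes $\tilde w_j(t)$ by $O\{|b|+|g(t)|\}$. The resulting average has bias $O(n^{-1/3})$ and variance $O(n^{-2/3})$, uniformly in $t$. Hence
$$
\epsilon_n=|b|+\|g\|_2+\sum_{j=0}^2\|\tilde w_j-w_j\|_2=O_p(n^{-1/3}).
$$
It follows that $|\tilde I_1-I_1|\lesssim\epsilon_n$. Bessel's inequality gives $|\Gamma_1|\lesssim1$ and $|\tilde\Gamma_1-\Gamma_1|\lesssim\epsilon_n$. Applied row by row, with the uniform bound on the $e_j$, it also gives $|\tilde\Omega_1-\Omega_1|\lesssim m^{1/2}\epsilon_n$. This proves the covariance claim.

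Now condition on the first half of the sample. A Taylor expansion gives
$$
E(\tilde Q\mid C,X)=-\kappa\{\beta_0,H_0(C)\}\{H_0(C)X^Tb+g(C)\}+O\{|b|^2+g(C)^2\}.
$$
By the Cauchy–Schwarz inequality, uniformly in $j$,
$$
\begin{aligned}
P[\tilde Q\tilde H(C)\{X-\tilde\mu_1(C)\}]&=-I_1b+O(\epsilon_n^2),\\
P\{\tilde Qe_j(C)/\tilde w_0(C)\}&=-\int e_j(g+H_0\mu_1^Tb)\,dt+O(\epsilon_n^2).
\end{aligned}
$$
Each function on the left is within $O(\epsilon_n)$ in $L_2(P)$ of its version at the truth, which has mean zero. By the conditional Chebyshev inequality, replacing all of them by these versions under $\mathbb P''-P$ costs $O_p(m^{1/2}n^{-1/2}\epsilon_n)$ in Euclidean norm.

Substituting in (6), the terms linear in $b$ and $g$ cancel. This leaves
$$
\hat\beta^1-\beta_0=\mathbb P''\varphi^1+O_p(n^{-2/3}),
$$
$$
\hat\gamma^1-\int\mathbf eH_0\,dt=\mathbb P''\{Q\mathbf e(C)/w_0(C)\}-\Gamma_1(\hat\beta^1-\beta_0)+O_p(m^{1/2}n^{-2/3}).
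$$
Averaging over the halves completes the proof. ∎

**LEMMA S2.** *The follow-up summary has the second influence function in (4), with a remainder of Euclidean norm $o_p(n^{-1/2})$. Moreover, $\|\hat\Sigma_2-\Sigma_2\|=O_p(n^{-2/5})$.*

*Proof.* We adapt the argument of Andersen & Gill (1982) to a risk set that vanishes at $\sigma$. Bessel's inequality gives $\sum_ju_{e_j}(s)^2\le s-\sigma$. Each $v_t$ is bounded and equals $(s-\sigma)/L$ near $\sigma$. Hence, uniformly in $m$,
$$
|\mathbf u|^2\lesssim s_0. \tag{S3}
$$
Write $S_j(t)=S_j(\beta_0,t)$. The functions $Y(t)rX^{\otimes j}$ form a Donsker class, so $\sup_t|S_j-s_j|=O_p(n^{-1/2})$. By (S1), there is $Z_n=O_p(1)$ such that, with probability tending to one,
$$
|s_0/S_0-1|+|S_1/S_0-\mu_2|\le\frac{Z_nn^{-1/2}}{t-\sigma}\qquad(\sigma_n<t\le\tau^*). \tag{S4}
$$
In particular, both terms are uniformly $o_p(1)$.

Let $F$ be a deterministic matrix function with $|F|\lesssim1$, and suppose that $|F_n-F|$ obeys a bound of the form (S4). We claim that
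$$
\Big|\int F_n\,d\hat H_{\beta_0}-\int F\,dH_0\Big|=O_p(n^{-2/5}). \tag{S5}
$$
Indeed, $|F_ns_0/S_0-F|$ obeys a bound of the same form, and $E(d\bar N)=s_0\,dH_0$. So the first integral differs from $\int_{\sigma_n}^{\tau^*}(F/s_0)\,d\bar N$ by $O_p(n^{-1/2}\log n)$. The latter has mean $\int F\,dH_0+O(n^{-2/5})$. The sum of the variances of its entries is $O(n^{-1}\log n)$, because each subject has at most one jump. This proves (S5).

Apply (S5) with $F_n$ equal to $S_2-S_1^{\otimes2}/S_0$, to $\mathbf uS_1^T/S_0$ and to $\mathbf u^{\otimes2}/S_0$, using (S3). The plug-in versions of $I_2$, $\Gamma_2$ and $\Omega_2$ at $\beta_0$ then have errors $O_p(n^{-2/5})$. As functions of $\beta\in\Theta$, they have Lipschitz constants $O_p(1)$. This follows because $X$ is bounded, $S_0(\beta,t)\asymp S_0(t)$, and $\int(1+|\mathbf u|^2/S_0)\,d\hat H_{\beta_0}=O_p(1)$.

The partial likelihood score at $\beta_0$, divided by $n$, differs from $\mathbb P_n\tilde l^2$ by a martingale integral. The trace of its predictable variation is at most a constant times
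$$
n^{-1}\int_{\sigma_n}^{\tau^*}|S_1/S_0-\mu_2|^2S_0\,dH_0+n^{-1}\int_\sigma^{\sigma_n}S_0\,dH_0=o_p(n^{-1}).
$$
By Lenglart's inequality, the difference is $o_p(n^{-1/2})$. Concavity of the log partial likelihood and the preceding control of its Hessian give
$$
\hat\beta^2-\beta_0=\mathbb P_n\varphi^2+o_p(n^{-1/2}).
$$

Put $\bar M=\mathbb P_nM$, and interpret $1/S_0$ as zero when $S_0=0$. With probability tending to one,
$$
\int\mathbf u\,d(\hat H_{\beta_0}-H_0)-\int\frac{\mathbf u}{s_0}\,d\bar M
=\int\mathbf u\Big\{\frac{1(t>\sigma_n)}{S_0}-\frac1{s_0}\Big\}d\bar M-\int_\sigma^{\sigma_n}\mathbf u\,dH_0 .
$$
The last term is $O(n^{-3/5})$ by (S3). The martingale on the right has predictable variation with trace
$$
n^{-1}\int_{\sigma_n}^{\tau^*}\frac{|\mathbf u|^2}{S_0}\Big(1-\frac{S_0}{s_0}\Big)^2dH_0+n^{-1}\int_\sigma^{\sigma_n}\frac{|\mathbf u|^2S_0}{s_0^2}\,dH_0 .
$$
The first integral is $o_p(1)$ by (S3) and (S4), and the second has expectation $O(n^{-2/5})$. Lenglart's inequality applies to the squared Euclidean norm with constants free of the dimension. Hence the martingale is $o_p(n^{-1/2})$.

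Finally, the derivative of $\int\mathbf u\,d\hat H_\beta$ in $\beta$ is minus the plug-in version of $\Gamma_2$. Moving from $\beta_0$ to $\hat\beta^2$ therefore adds $-\Gamma_2(\hat\beta^2-\beta_0)+O_p(n^{-9/10})$. Since $|\Gamma_2|\lesssim1$, the lemma follows. ∎

*Proof of Theorem* 4. By (5), the quadratic form of $\Sigma_1$ at $(b,c)$ is
$$
(b-\Gamma_1^Tc)^TI_1^{-1}(b-\Gamma_1^Tc)+c^T\Omega_1c\gtrsim|b|^2+|c|^2,
$$
because $w_0\asymp1$ and $|\Gamma_1|\lesssim1$. The matrix $V_J$ dominates a principal submatrix of $\Sigma_1$, so $\|V_J^{-1}\|\lesssim1$. Lemmas S1 and S2 now give Assumptions 1–2 whenever $m=o(n^{1/3})$.

By Proposition 3, the orthogonal complement of $\mathcal P$ in $\mathcal T_1\oplus\mathcal T_2$ is $\operatorname{span}(\varphi^1,\varphi^2)\oplus\eta(\mathcal E)$. Each $E(\varphi^k\dot l^T)$ is the identity matrix. Imposing orthogonality to $\dot l$ therefore gives
$$
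\mathcal N=\Big\{b_1^T\varphi^1+b_2^T\varphi^2+\eta(e):\ e\in\mathcal E,\ b_1+b_2+\int eD\,dt=0\Big\}.
$$
The subspace with $e\in\mathcal E_m$ has dimension $p+m$ and contains the $p+m$ linearly independent contrast gradients. It therefore equals $\mathcal N_{p+m}$. Approximating $e$ by its cosine series and adjusting $b_2$ shows that the list is complete. Theorems 1 and 2 give (i).

For (ii), put $\mathcal M_m=\operatorname{span}(\varphi^1,\varphi^2)\oplus\eta(\mathcal E_m)$. The projection of $\dot l$ onto $\mathcal M_m$ is $\tilde l_{(m)}=\tilde l^1+\tilde l^2+\eta(e_m^*)$, and $\mathcal N_{p+m}$ is the orthogonal complement of its span in $\mathcal M_m$. By Theorem 1(i), $\hat\beta$ has influence function
$$
\Pi\{\varphi^2\mid\operatorname{span}(\tilde l_{(m)})\}=I_{(m)}^{-1}\tilde l_{(m)}.
$$
For a unit vector $a$, write $e=a^Te^*$ and $u=u_e$. Then
$$
a^T(I-I_{(m)})a=\min_{\bar e\in\mathcal E_m}\|e-\bar e\|_*^2\lesssim\sum_{j>m}\Big(\int ee_j\,dt\Big)^2. \tag{S6}
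$$
By Fubini's theorem, the equation defining $e^*$ says that, for some constant $c$,
$$
e(t)=w_0(t)\Big\{c+a^TD(t)-\int_\sigma^t\frac{u}{s_0}\,dH_0\Big\}. \tag{S7}
$$
Since $\|e\|_2\lesssim\|D\|_2\lesssim1$, we have $|u|/s_0\lesssim(t-\sigma)^{-1/2}$. The integral in (S7) is thus bounded. So is $c$, because $\int e=0$, and hence so is $e$. This improves the bound to $|u|/s_0\lesssim1$, and (S7) shows that $e$ is Lipschitz. Integration by parts gives
$$
\int ee_j\,dt=-\frac{(2L)^{1/2}}{j\pi}\int e'(t)\sin\{j\pi(t-\sigma)/L\}\,dt. \tag{S8}
$$
Bessel's inequality for the sine basis makes (S6) $O(m^{-2})$. ∎

### S4. *Proof of Theorem 5*

*Upper bound.* The bounds in (S1) and (S6), and the Lipschitz bound on $e$, are uniform over $\mathcal D$. The extra smoothness gives $w_0$ and $H_0\mu_1$ Lipschitz derivatives. By (S7),
$$
(e/w_0)'=a^T(H_0\mu_1)'-h_0\,\frac{a^Ts_1+u}{s_0}. \tag{S9}
$$
We show that the last ratio has uniformly bounded variation.

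On $(\sigma,\sigma_1]$ nobody is censored, so
$$
s_j(t)=E\Big\{re^{-rH_0(t)}X^{\otimes j}\int_\sigma^tf(s\mid X)\,ds\Big\}.
$$
The running mean of a Lipschitz function is Lipschitz. Hence $s_0/(t-\sigma)$, $s_1/(t-\sigma)$ and $u/(t-\sigma)$ are uniformly Lipschitz on this interval, and the first is bounded away from zero.

On $[\sigma_1,\tau]$, the $s_j$ have uniformly bounded variation by (S1), since $t\mapsto1(C<t\le R)$ has variation at most two. There $s_0$ is bounded away from zero and $u$ is Lipschitz.

Thus $e'$ is bounded and has bounded variation, uniformly over $\mathcal D$. A second integration by parts in (S8) gives $|\int ee_j\,dt|\lesssim j^{-2}$, so (S6) is $O(m^{-3})$. Finally, $I\ge I_{(m)}\ge I_1$, and $I_1$ does not depend on the design. The same order therefore holds for $I_{(m)}^{-1}-I^{-1}$.

*Lower bound.* The stated example satisfies the hypothesis by the proof of Theorem 3(i). We construct designs for which $e^*$ has a kink at a chosen age, and then bound the Kolmogorov width (Pinkus, 1985) of the resulting family.

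Use superscript $0$ for the design $R\equiv\tau^*$. Choose a unit vector $a$ such that $a^TD^0$ is not constant on $(\sigma_1,\tau)$. Under each design, write $e=a^Te^*$ and $u=u_e$. If $u^0$ vanished on $(\sigma_1,\tau)$, so would $e^0$, and (S7) would make $a^TD^0$ constant there. Hence $|u^0|$ is bounded away from zero on some compact interval $\mathcal J\subset(\sigma_1,\tau)$ of positive length.

For $\rho\in\mathcal J$, define a design in $\mathcal D$ by setting $R=C\vee\rho$ with probability $\epsilon\le1/2$, independently of everything else, and $R=\tau^*$ otherwise. Then
$$
s_j^\rho(t)=\{1-\epsilon1(t>\rho)\}s_j^0(t),
$$
so $\mu_2$ and $D$ are unchanged. For $\bar e\in\mathcal E$, the defining equations give
$$
|\langle e^\rho-e^0,\bar e\rangle_{*,\rho}|=|\langle e^0,\bar e\rangle_{*,0}-\langle e^0,\bar e\rangle_{*,\rho}|\le2\epsilon\|e^0\|_{*,0}\|\bar e\|_{*,0}.
$$
Taking $\bar e=e^\rho-e^0$ yields $\|e^\rho-e^0\|_2\lesssim\epsilon$, and hence $\sup|u^\rho-u^0|\lesssim\epsilon$. Fix $\epsilon>0$ so small that $|u^\rho(\rho)|$ is bounded away from zero for $\rho\in\mathcal J$.

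By (S9), $(e^\rho)'$ is uniformly Lipschitz on each side of $\rho$ within $\mathcal J$. At $\rho$ it jumps by
$$
b_\rho=-\frac{\epsilon}{1-\epsilon}\,\frac{w_0(\rho)h_0(\rho)u^\rho(\rho)}{s_0^0(\rho)},\qquad |b_\rho|\gtrsim1 .
$$
Thus $e^\rho(t)-b_\rho(t-\rho)_+$ has a Lipschitz derivative on $\mathcal J$, uniformly in $\rho$.

Divide $\mathcal J$ into $2m$ cells of equal length $\Delta\asymp1/m$, with midpoints $\rho_i$. Let $\alpha_j(t)=(2/\Delta)^{1/2}\cos\{2\pi(t-\rho_j)/\Delta\}$ on cell $j$, and zero elsewhere. These functions are orthonormal, and each is orthogonal to all affine functions. For $j\ne i$, the function $(t-\rho_i)_+$ is affine on cell $j$. Direct integration and Taylor's theorem therefore give
$$
Z_{ij}=\int e^{\rho_i}\alpha_j\,dt=-\frac{b_{\rho_i}\Delta^{3/2}}{2^{1/2}\pi^2}\,1(i=j)+O(\Delta^{5/2}).
$$
By the Eckart–Young theorem, applied to the diagonal term, the Frobenius distance from $Z=(Z_{ij})$ to any matrix of rank at most $m$ is at least
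$$
c\,m^{1/2}\Delta^{3/2}-c'm\Delta^{5/2}
$$
for positive constants $c$ and $c'$. This is $\gtrsim m^{-1}$ for all $m\ge m_0$, say.

Let $\mathcal W'\subset L_2[\sigma,\tau]$ have dimension at most $m$. Replacing each $e^{\rho_i}$ in $Z$ by its projection onto $\mathcal W'$ gives a matrix of rank at most $m$. By Bessel's inequality, $\sum_i\operatorname{dist}(e^{\rho_i},\mathcal W')^2\gtrsim m^{-2}$. Hence
$$
\operatorname{dist}(e^\rho,\mathcal W')^2\gtrsim m^{-3}\quad\text{for some }\rho\in\mathcal J. \tag{S10}
$$
For $m<m_0$, apply the result at $m_0$ and decrease the constant.

It remains to convert (S10) into a variance bound. Define $(\mathcal L\varphi)(t)=f(t)E(Q\varphi\mid C=t)$. The conditional Cauchy–Schwarz inequality gives $\|\mathcal L\varphi\|_2^2\le(\sup w_0)E(\varphi^2)$. The function $\mathcal L\varphi$ depends only on $E(\varphi\mid C,\delta,X)$, and Proposition 3 gives $\mathcal L\tilde l=e^*$. The space $\mathcal W'=\mathcal L\mathcal W$ has dimension at most $m$ and does not depend on the design.

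Choose $\rho$ by (S10), and let $\varphi$ be as in the theorem. Regularity makes $\varphi-I^{-1}\tilde l$ orthogonal to $\mathcal T$, so its covariance is $\operatorname{var}(\varphi)-I^{-1}$. Since $\mathcal L(a^TI\varphi)\in\mathcal W'$,
$$
m^{-3}\lesssim\|\mathcal L(a^TI\varphi-a^T\tilde l)\|_2^2\lesssim|Ia|^2\operatorname{tr}\{\operatorname{var}(\varphi)-I^{-1}\}.
$$
The matrix $I\le\operatorname{var}(\dot l)$ is bounded over $\mathcal D$, which completes the proof. ∎
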